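\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{apptheorem}[lemma]{Theorem}

\title{A Short Proof of the Cheeger-Type Guarantee\\ for Local Hyper-Flow Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper-Flow Diffusion is a convex program for finding a cluster near a seed set in a submodular hypergraph. Fountoulakis, Li and Yang showed that if the seeds overlap a cluster $C$, with overlap parameters $\alpha$ and $\beta$, then the optimal dual solution has a sweep cut of conductance $O(\sqrt{\Phi(C)}/(\alpha\beta))$, whatever the hyperedge sizes. We give a short, self-contained proof. Comparing the optimal solution with one multiple of the indicator vector of $C$ shows that its Rayleigh quotient is small, and the classical Cheeger rounding argument then produces the cut. The proof uses no flows, duality, stationarity conditions or support bounds. It covers all submodular cut-costs, all hyperedge weights and all $\ell_p$-norms with $p\ge2$. It also improves the factor $1/(\alpha\beta)$ above to $1/\sqrt{\alpha\beta}$.
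\end{abstract}

\section{Introduction}

A hyperedge joins any number of nodes, so a cut can split it in many ways. Submodular hypergraphs~\cite{LM18,Yos19} assign a price to each split through a submodular function. They include graphs, as well as hypergraphs with unit or cardinality-based cut-costs. In local clustering we are given a few seed nodes in such a hypergraph and look for a nearby set of low conductance.

Fountoulakis, Li and Yang~\cite{FLY21} introduced Hyper-Flow Diffusion (HFD) for this task. Their main theorem says that thresholding the optimal dual solution of HFD gives a Cheeger-type approximation that does not depend on hyperedge size. The statement mentions only the dual solution, but its proof depends on a detailed study of the optimal primal flow. In this work we show that the flow can be left out.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:hfd} recalls the optimization problem. Section~\ref{sec:clustering} states the guarantee for the $\ell_2$-norm and explains the idea. Appendix~\ref{sec:proof} gives the complete proof for every $\ell_p$-norm with $p\ge2$.

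\subsection{Main contributions}

Our contribution is a simpler proof of Theorem~1 of~\cite{FLY21} and of its weighted $\ell_p$ version. The HFD dual maximizes a linear reward minus a penalty. We scale the indicator vector of the target cluster until it earns the same reward as the optimal solution. The optimal solution must then pay no larger a penalty. This comparison and H\"older's inequality bound its Rayleigh quotient. The two standard facts that turn this bound into a cut are proved below in a few lines each, so no cited result is needed.

The simpler argument also proves more. It improves the dependence on the overlap parameters, allows any larger source mass, and applies to approximate solutions with no condition on their support.

One point about the statement needs care. Conductance is defined in~\cite{FLY21} by dividing by the volume of the smaller side of a cut, whereas the last line of the proof there divides by the volume of the sweep set. We prove the latter bound under the original assumptions. We prove the former whenever the source mass is at most the volume of the hypergraph, and we show by example that it is false if the mass is unrestricted.

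\subsection{Previous work}

The proof in~\cite{FLY21} extends the analysis of $p$-norm flow diffusion on graphs by Fountoulakis, Wang and Yang~\cite{FWY20}. It rests on eight lemmas and two claims. It establishes strong duality and bounds the support of the solution through stationarity conditions. It then bounds the flow cost from below in two cases, one by solving an auxiliary convex program and the other by quoting a Cheeger inequality from~\cite{LM18}. Finally it raises short hyperedges to a minimum length and averages over sweep sets with the modified lengths. Of these ingredients we keep only the Cheeger inequality and the level-set formula for the Lov\'asz extension.

Chaitanya, Dalleiger and Ruiz~\cite{CDR26} recently extended the guarantee for $p=2$ to approximate solutions. Their analysis retains the modified lengths and controls them through the support of the solution. If the support has volume $\zeta\vol(C)$, their bound is $(3/\alpha)(1+\sqrt\zeta)\sqrt{\Phi(C)}$ times a factor for the optimization error. Recovering the theorem of~\cite{FLY21} in this way therefore still requires a support bound. They also distinguish the two denominators, and obtain a conductance bound when the sweep set is the smaller side.

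The ideas we use have well-known sources. Closest in spirit is the local spectral method of Mahoney, Orecchia and Vishnoi~\cite{MOV12}. They test a different seeded program, on graphs, with the centered indicator vector of a target set, and round its solution by Cheeger's inequality. Centering the seed vector, as we do for the second denominator, appears there and in~\cite{AL08}. Sweep rounding of an arbitrary vector goes back to Mihail~\cite{Mih89}. Cheeger inequalities for general exponents are in~\cite{Amg03,BH09}, and those for submodular cut-costs are due to Li and Milenkovic~\cite{LM18} and Yoshida~\cite{Yos19}. Our Lemma~\ref{lem:sweep} is a form of their inequality, and we do not claim it as new. What we add is the observation that one comparison makes this inequality sufficient for the whole HFD theorem.

\section{Preliminaries and Notations}\label{sec:notation}

{\bf Submodular hypergraph.} Let $V$ be a finite set of nodes and $E$ a family of nonempty subsets of $V$. Each $e\in E$ has a weight $\vartheta_e>0$ and a cut-cost $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=w_e(e)=0$. The cut-cost is submodular: $w_e(A)+w_e(B)\ge w_e(A\cup B)+w_e(A\cap B)$. It need not be symmetric. For $T\subseteq V$ we abbreviate $w_e(T\cap e)$ to $w_e(T)$.

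{\bf Volume, cut, conductance.} The degree of $v$ is $d_v:=\sum_{e\ni v}\vartheta_e$. We discard isolated nodes, which affect none of the quantities below. For $T\subseteq V$ let
\[
\vol(T):=\sum_{v\in T}d_v,\qquad
\vol(\partial T):=\sum_{e\in E}\vartheta_ew_e(T),\qquad
\Phi(T):=\frac{\vol(\partial T)}{\min\{\vol(T),\vol(V\setminus T)\}}.
\]
The conductance $\Phi(T)$ is defined when $T\ne\emptyset,V$.

{\bf Vectors and sweep sets.} We write $\one_T$ for the indicator vector of $T$, $\one:=\one_V$, and $x(T):=\sum_{v\in T}x_v$. Throughout, $2\le p<\infty$ and $1/p+1/q=1$, so $1<q\le2$. A norm without a subscript is the degree-weighted norm
\[
\|x\|:=\Big(\sum_{v\in V}d_v|x_v|^q\Big)^{1/q}.
\]
The sweep sets of $x\in\RR^V_+$ are $S_h:=\{v\in V: x_v\ge h\}$ for $h>0$.

{\bf Lov\'asz extension.} The base polytope $B_e$ consists of the vectors $\rho\in\RR^V$ with $\rho(V)=0$ and $\rho(T)\le w_e(T)$ for all $T\subseteq V$. The Lov\'asz extension of $w_e$ is $f_e(x):=\max_{\rho\in B_e}\rho^Tx$.

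\section{Diffusion as an Optimization Problem}\label{sec:hfd}

HFD takes a source vector $\Delta\in\RR^V_+$ and a parameter $\sigma\ge0$. Its primal problem routes the source mass over the hyperedges. The cluster is read from its dual problem, which is the only one we need:
\begin{equation}\label{eq:dual}
\max_{x\in\RR^V_+}\ F(x):=(\Delta-d)^Tx-\frac1q\sum_{e\in E}\vartheta_ef_e(x)^q-\frac\sigma q\sum_{v\in V}d_vx_v^q .
\end{equation}
We write $F=L-P/q$, where the \emph{reward} $L$, the \emph{energy} $Q$ and the \emph{penalty} $P$ are
\[
L(x):=(\Delta-d)^Tx,\qquad Q(x):=\sum_{e\in E}\vartheta_ef_e(x)^q,\qquad P(x):=Q(x)+\sigma\|x\|^q .
\]
For $t\ge0$ we have $L(tx)=tL(x)$ and $P(tx)=t^qP(x)$. As in~\cite{FLY21}, the guarantee concerns an arbitrary optimal solution $\hat x$ of~\eqref{eq:dual}.

\section{Local Hypergraph Clustering}\label{sec:clustering}

Let $S\subseteq V$ be the seed set and let $C\ne\emptyset,V$ be the target cluster. The source is $\Delta_v=\delta d_v$ on $S$ and zero elsewhere, so its total mass is $\|\Delta\|_1=\delta\vol(S)$. The hypotheses are those of~\cite{FLY21}.

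\begin{assumption}\label{as:overlap}
The numbers $\alpha,\beta\in(0,1]$ satisfy $\vol(S\cap C)\ge\max\{\alpha\vol(C),\beta\vol(S)\}$.
\end{assumption}
\begin{assumption}\label{as:delta}
The source density is $\delta=3/\alpha$.
\end{assumption}
\begin{assumption}\label{as:sigma}
The parameter $\sigma$ lies in $[0,\beta\Phi(C)/3]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $p=2$ and let Assumptions~\ref{as:overlap}--\ref{as:sigma} hold. Then $\hat x$ has a nonempty sweep set $S_h$ with
\[
\frac{\vol(\partial S_h)}{\vol(S_h)}\le\sqrt{\frac{12\,\Phi(C)}{\alpha\beta}} .
\]
If $\|\Delta\|_1\le\vol(V)$, then $\hat x$ has a sweep set $S_h\ne\emptyset,V$ whose conductance $\Phi(S_h)$ obeys the same bound.
\end{theorem}

The first assertion is the inequality established in~\cite{FLY21}, where the right-hand side is $12\sqrt{\Phi(C)}/(\alpha\beta)$. The condition in the second says that the source mass fits in the hypergraph, and it is a standing assumption in~\cite{FWY20}. When $\sigma=0$ it follows from the existence of $\hat x$, because $F(t\one)=t(\|\Delta\|_1-\vol(V))$. When $\sigma>0$ it cannot be omitted; see Appendix~\ref{sec:example}.

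The idea is as follows. Choose $t$ so that $t\one_C$ and $\hat x$ earn the same reward. By optimality, $Q(\hat x)\le P(t\one_C)=O(\Phi(C))\|t\one_C\|^2$. The reward comes only from the seeds, and the cosine of the degree-weighted angle between $\one_C$ and $\one_S$ is at least $\sqrt{\alpha\beta}$. So any nonnegative vector that earns this much reward has norm $\Omega(\sqrt{\alpha\beta})\|t\one_C\|$. Hence $Q(\hat x)/\|\hat x\|^2=O(\Phi(C)/(\alpha\beta))$, and sweep rounding takes the square root.

\begin{thebibliography}{99}

\bibitem{Amg03} S.~Amghibech. Eigenvalues of the discrete $p$-Laplacian for graphs. \emph{Ars Combinatoria}, 67, 2003.

\bibitem{AL08} R.~Andersen and K.~J. Lang. An algorithm for improving graph partitions. In \emph{SODA}, 2008.

\bibitem{BH09} T.~B\"uhler and M.~Hein. Spectral clustering based on the graph $p$-Laplacian. In \emph{ICML}, 2009.

\bibitem{CDR26} M.~Chaitanya, S.~Dalleiger, and L.~Ruiz. Thresholded local hyper-flow diffusion. arXiv:2606.09340, 2026.

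\bibitem{Edm70} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem{FLY21} K.~Fountoulakis, P.~Li, and S.~Yang. Local hyper-flow diffusion. In \emph{NeurIPS}, 2021. arXiv:2102.07945.

\bibitem{FWY20} K.~Fountoulakis, D.~Wang, and S.~Yang. $p$-Norm flow diffusion for local graph clustering. In \emph{ICML}, 2020. arXiv:2005.09810.

\bibitem{LM18} P.~Li and O.~Milenkovic. Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering. In \emph{ICML}, 2018. arXiv:1803.03833.

\bibitem{Lov83} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, 1983.

\bibitem{MOV12} M.~W. Mahoney, L.~Orecchia, and N.~K. Vishnoi. A local spectral method for graphs: with applications to improving graph partitions and exploring data graphs locally. \emph{JMLR}, 13, 2012. arXiv:0912.0681.

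\bibitem{Mih89} M.~Mihail. Conductance and convergence of Markov chains: a combinatorial treatment of expanders. In \emph{FOCS}, 1989.

\bibitem{Yos19} Y.~Yoshida. Cheeger inequalities for submodular transformations. In \emph{SODA}, 2019. arXiv:1708.08781.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Approximation guarantee for every $\ell_p$-norm}\label{sec:proof}

\subsection{Technical lemmas}

Both lemmas are known, and we prove them to keep the argument self-contained. The first is the level-set formula of Edmonds and Lov\'asz~\cite{Edm70,Lov83}, which is often taken as the definition of $f_e$.

\begin{lemma}\label{lem:level}
For $x\in\RR^V_+$ we have $f_e(x)=\int_0^\infty w_e(S_h)\,dh$. In particular, $f_e(\one_T)=w_e(T)$.
\end{lemma}

\begin{proof}
Every $\rho\in B_e$ satisfies $\rho^Tx=\int_0^\infty\rho(S_h)\,dh\le\int_0^\infty w_e(S_h)\,dh$. List the nodes $v_1,v_2,\dots$ in nonincreasing order of $x$. Put $V_i:=\{v_1,\dots,v_i\}$ and $\rho_{v_i}:=w_e(V_i)-w_e(V_{i-1})$. This $\rho$ attains equality, because $\rho(V_i)=w_e(V_i)$ for all $i\ge0$ and every $S_h$ is some $V_i$. For $v_i\in T$, submodularity gives $\rho_{v_i}\le w_e(T\cap V_i)-w_e(T\cap V_{i-1})$. Summing over $v_i\in T$ gives $\rho(T)\le w_e(T)$, so $\rho\in B_e$.
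\end{proof}

The second is Cheeger rounding around a height $\mu$; compare~\cite{LM18,Yos19}. The inequality established in~\cite{FLY21} needs only $\mu=0$, in which case $T_h=S_h$.

\begin{lemma}\label{lem:sweep}
Let $x\in\RR^V_+$ and $\mu,\varphi\ge0$. Put $T_h:=S_h$ for $h>\mu$ and $T_h:=V\setminus S_h$ for $0<h\le\mu$. If $\vol(\partial S_h)\ge\varphi\vol(T_h)$ for all $h>0$, then
\[
\varphi\,\|x-\mu\one\|\le q\,Q(x)^{1/q}.
\]
\end{lemma}

\begin{proof}
Let $M_e:=\max_{v\in e}|x_v-\mu|$. Bounding a maximum by a sum gives $\sum_e\vartheta_eM_e^q\le\|x-\mu\one\|^q$. If $w_e(S_h)\ne0$, then $h$ lies between two values of $x$ on $e$, so $|h-\mu|\le M_e$. Also, $v\in T_h$ exactly when $\mu<h\le x_v$ or $x_v<h\le\mu$. Therefore
\begin{align*}
\varphi\|x-\mu\one\|^q
&=\varphi\int_0^\infty q|h-\mu|^{q-1}\vol(T_h)\,dh
\ \le\ \sum_{e}\vartheta_e\int_0^\infty q|h-\mu|^{q-1}w_e(S_h)\,dh\\
&\le q\sum_e\vartheta_eM_e^{q-1}f_e(x)
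\ \le\ q\,\|x-\mu\one\|^{q-1}Q(x)^{1/q}.
\end{align*}
The three inequalities use the hypothesis, Lemma~\ref{lem:level} and H\"older's inequality, in that order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove the following general form.

\begin{apptheorem}\label{thm:general}
Let $p\ge2$, $\sigma\ge0$ and $\delta\ge3/\alpha$, and let Assumption~\ref{as:overlap} hold. Let $\hat x$ be optimal for~\eqref{eq:dual} and put
\[
K:=\frac{3q}{2}\cdot\frac{(\Phi(C)+\sigma)^{1/q}}{\alpha^{1/q}\beta^{1/p}} .
\]
\begin{enumerate}
\item[(a)] Some nonempty sweep set of $\hat x$ satisfies $\vol(\partial S_h)/\vol(S_h)\le K$.
\item[(b)] If $\|\Delta\|_1\le\vol(V)$, then some sweep set $S_h\ne\emptyset,V$ of $\hat x$ satisfies $\Phi(S_h)\le K$.
\end{enumerate}
\end{apptheorem}

Assumption~\ref{as:sigma} gives $\Phi(C)+\sigma\le\frac43\Phi(C)$. For $p=2$ this yields Theorem~\ref{thm:main}. For every $p\ge2$ it yields
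\[
K\le\frac{4\,\Phi(C)^{1/q}}{\alpha^{1/q}\beta^{1/p}}\le\frac{4\,\Phi(C)^{1/q}}{\alpha\beta},
\]
and hence the $\ell_p$ guarantee in Appendix~A of~\cite{FLY21}.

\begin{proof}[Proof of (a)]
Let $a:=\vol(S\cap C)>0$, so that $\vol(C)\le a/\alpha\le\delta a/3$ and $\vol(S)\le a/\beta$. Since $f_e(\one_C)^q=w_e(C)^q\le w_e(C)$, we have
\[
L(\one_C)=\delta a-\vol(C)\ge\frac{2\delta a}{3},\qquad
P(\one_C)\le\vol(\partial C)+\sigma\vol(C)\le\frac{(\Phi(C)+\sigma)\,a}{\alpha}.
\]
Because $q>1$, small positive multiples of $\one_C$ have positive objective value. Thus $L(\hat x)\ge F(\hat x)>0$, and in particular $\hat x\ne0$.

Put $t:=L(\hat x)/L(\one_C)>0$. The vectors $\hat x$ and $t\one_C$ have equal reward, so optimality gives $Q(\hat x)\le P(\hat x)\le t^qP(\one_C)$. Hence
\begin{equation}\label{eq:compare}
Q(\hat x)^{1/q}\le\frac{3L(\hat x)}{2\delta a}\left(\frac{(\Phi(C)+\sigma)\,a}{\alpha}\right)^{1/q}.
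\end{equation}
By H\"older's inequality,
\begin{equation}\label{eq:reward}
L(\hat x)\le\delta\sum_{v\in S}d_v\hat x_v\le\delta\,(a/\beta)^{1/p}\|\hat x\| .
\end{equation}
When we substitute~\eqref{eq:reward} into~\eqref{eq:compare}, both $\delta$ and $a$ cancel, leaving $q\,Q(\hat x)^{1/q}\le K\|\hat x\|$. Let $\varphi$ be the least value of $\vol(\partial S_h)/\vol(S_h)$ over the nonempty sweep sets. Lemma~\ref{lem:sweep} with $\mu=0$ gives $\varphi\le K$.
\end{proof}

\begin{proof}[Proof of (b)]
We center the same argument at a median. Let $\mu\ge0$ be such that $\{v:\hat x_v>\mu\}$ and $\{v:\hat x_v<\mu\}$ each have volume at most $\vol(V)/2$. Every $T_h$ is contained in one of these sets, so $\vol(T_h)=\min\{\vol(S_h),\vol(V\setminus S_h)\}$.

Let $\kappa:=\vol(S)/\vol(V)$ and $g:=\one_S-\kappa\one$. Then $\sum_vd_vg_v=0$. Since $|g_v|\le1$ and $p\ge2$, we also have $\sum_vd_v|g_v|^p\le\sum_vd_vg_v^2=(1-\kappa)\vol(S)\le a/\beta$. The mass condition reads $\delta\kappa\le1$, so $\Delta_v-d_v\le\delta d_vg_v$ for every $v$. In place of~\eqref{eq:reward}, H\"older's inequality now gives
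\[
0<L(\hat x)\le\delta\sum_vd_vg_v\hat x_v=\delta\sum_vd_vg_v(\hat x_v-\mu)\le\delta\,(a/\beta)^{1/p}\|\hat x-\mu\one\| .
\]
Together with~\eqref{eq:compare}, this yields $q\,Q(\hat x)^{1/q}\le K\|\hat x-\mu\one\|$. It also shows that $\hat x\ne\mu\one$, so $\hat x$ is not constant and has sweep sets other than $\emptyset$ and $V$. Let $\varphi$ be their least conductance. Lemma~\ref{lem:sweep} gives $\varphi\le K$.
\end{proof}

{\bf Remark.} Exact optimality is not needed. Suppose that $x\ge0$ and $F(x)\ge\gamma F(\hat x)$ for some $\gamma\in(0,1]$. Take $t:=L(x)/(\gamma L(\one_C))>0$. The inequality $F(x)\ge\gamma F(t\one_C)$ then reads $P(x)\le\gamma t^qP(\one_C)$, which gives~\eqref{eq:compare} for $x$ with an extra factor $\gamma^{-1/p}$. The remaining steps do not use optimality. So both parts hold for $x$ with $\gamma^{-1/p}K$ in place of $K$.

\subsection{The condition on the source mass}\label{sec:example}

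This example is not part of the proof. It shows that Assumptions~\ref{as:overlap}--\ref{as:sigma} alone cannot give the bound when the denominator is the volume of the smaller side, even for graphs.

Let $n$ be even. Take two copies of the complete graph on $n$ nodes and join them by a perfect matching, with unit weights and unit cut-costs. Every degree is $n$. Let $C$ be one copy, so $\Phi(C)=1/n$. Let $S$ consist of the endpoints of $n/2$ matching edges. The three assumptions hold with $\alpha=\beta=1/2$, $\delta=6$ and $\sigma=1/(6n)$, while $\|\Delta\|_1=3\vol(V)$.

Since $\sigma>0$, the function $F$ is strictly concave and tends to $-\infty$ as $\|x\|\to\infty$. Its maximizer is therefore unique, and is fixed by every graph automorphism that preserves $S$. These automorphisms act transitively on $S$ and on $V\setminus S$, so $\hat x$ is constant on each of these sets. The only possible sweep sets besides $\emptyset$ and $V$ are thus $S$ and $V\setminus S$. Both have conductance $2(n/2)^2/n^2=1/2$, although $\Phi(C)^{1/q}/(\alpha\beta)=4n^{-1/q}\to0$.

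\end{document}
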